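# Negativity Hamiltonians of interacting qubits: generic nonlocality in eigenstates and ansatz-free learning at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negativity Hamiltonian is the non-Hermitian logarithm of a partially transposed state. It has a simple form in the free-fermion examples where it is known. Whether it remains local, or can be learned, in interacting systems has been an open question. We show that locality fails generically. For almost every nearest-neighbor qubit Hamiltonian on a box cut in half, and every eigenstate, no branch of the logarithm is quasi-local, and every branch has exponentially large Pauli $\ell^1$ norm. We also identify a structure that survives. Consider a pure or mixed lattice state of $n$ weakly correlated cells, each with a uniformly invertible partial transpose. Its partial transpose equals $Se^{-K}$, where $K$ is a quasi-local Hamiltonian and $S$ is a quasi-locally dressed on-site parity. Both can be learned from single-qubit measurements without an ansatz for their terms. For any fixed $a>0$ and sufficiently weak correlations, $O((n/\epsilon^2)^{1+a})$ copies determine the logarithmic negativity to additive error $\epsilon$, and $\Omega(n/\epsilon^2)$ are necessary. Given a preparation circuit and its inverse, $O((n/\epsilon)^{1+a})$ queries suffice. Post-processing for this estimate is polynomial in one dimension and quasi-polynomial in higher dimensions.

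## I. Introduction

Hamiltonian learning can reveal the entanglement of a quantum system as well as its interactions. For a state $\rho$ shared by parties $A$ and $B$, a central object is the partial transpose $R=\rho^{T_A}$. Its negative eigenvalues certify entanglement, which is quantified by the logarithmic negativity $\mathcal E=\log\operatorname{tr}|R|$. Murciano, Vitale, Dalmonte and Calabrese [1] introduced the *negativity Hamiltonian* $\mathcal N$ through
$$R=e^{-\mathcal N}.$$
If $\mathcal N$ had a few-body form, one could hope to reconstruct the spectrum of $R$ without full tomography.

Existing calculations of $\mathcal N$ concern free fermions [1,2], and Ref. [1] asks whether its quasi-local form survives interactions and higher dimensions. Experimental protocols mainly measure low moments of $R$, which give witnesses and bounds [3]. In one dimension, these moments can be obtained from polynomially many local measurements under a factorization assumption [4]. Rigorous locality results for entanglement Hamiltonians [5,6] deal with positive operators. They do not apply to an indefinite $R$.

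Recently, Hu, Ma, Gong, Ye, Tong, Flammia and Yelin [7] showed how to learn any Pauli-sparse Hamiltonian from its dynamics without knowing its terms. They proposed extending such ansatz-free learning to the negativity Hamiltonian. This raises two questions. Does $\mathcal N$ have a sparse or local form in an interacting system? If it does not, can it still be learned?

In this work, we answer the first question negatively for generic eigenstates, at any interaction strength. We answer the second positively for weakly correlated states, pure or mixed, in any dimension. The two answers are compatible because the local object is the polar decomposition
$$R=Se^{-K},\qquad S=\operatorname{sgn}R,\qquad K=-\log|R|. \tag{1}$$
The sign $S$ is a $\mathbb Z_2$ symmetry of $K$. A local logarithm would embed it in a continuous symmetry with a local generator, and generic eigenstates have no such symmetry. Throughout, we use qubits and the ordinary partial transpose.

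## II. The learning protocol

Place $n$ cells on $\Lambda\subset\mathbb Z^D$. Each cell holds at most $q$ qubits, and each qubit belongs to $A$ or $B$. For a Pauli string $P$, let $\kappa(P)$ be the connected correlation function (cumulant) of its single-cell factors. Let $\ell(P)$ be the size of the smallest connected subset of $\mathbb Z^D$ containing the cells on which $P$ acts. We call $\rho$ *weakly correlated*, with parameters $\theta$ and $\gamma$, if the following hold.

- **(W1)** $|\kappa(P)|\le\theta^{\ell(P)}$ whenever $P$ acts on at least two cells.
- **(W2)** No single-cell partial transpose $R_x=\rho_x^{T_A}$ has an eigenvalue in $(-\gamma,\gamma)$.

We take $\theta$ below a constant independent of $n$. Entanglement inside a cell may be maximal, so $\mathcal E$ can be extensive. The learner knows the cell positions and the parameter bounds. It is given no parent Hamiltonian, noise model or list of terms.

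**Result 1 (Informal version of Theorem 1).** *For a weakly correlated state, $K$ is a sum of terms with exponentially decaying tails. The sign $S$ is obtained from $\bigotimes_x\operatorname{sgn}R_x$ by a short quasi-local evolution. The logarithmic negativity is a sum of local contributions, each determined to exponential accuracy by nearby cells.*

**Result 2 (Informal version of Theorem 2).** *Fix $a>0$ and let $\theta$ be small enough. Single-qubit measurements on $O(\eta^{-2-a}\log n)$ copies determine $K$ and $S$ to operator-norm error $\eta$ per cell. The logarithmic negativity can be estimated to additive error $\epsilon$ from $O((n/\epsilon^2)^{1+a})$ copies, or $O((n/\epsilon)^{1+a})$ coherent queries to a preparation circuit.*

With $\eta=\epsilon/n$, polynomially many copies therefore determine the negativity Hamiltonian $K+\frac{i\pi}{2}(1-S)$ to operator-norm error $O(\epsilon)$. They also determine every eigenvalue of $R$ to relative error $O(\epsilon)$.

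### A. Structure of the partial transpose

We attach a switch $s_x\in[0,1]$ to each cell, which scales its correlations with all other cells. An induction shows that $(\partial R/\partial s_x)R^{-1}$ is small and localized at $x$. The derivatives of $K$ and $S$ are expressed through this operator, conjugated by $e^{-iKt}$ and $S$.

These are the same unitaries whose locality we want to prove. They form a group, however, so their light cone obeys a closed linear inequality. For small $\theta$, this inequality is a contraction.

### B. Cumulant-learning algorithm

> **Algorithm 1: Learning the partial transpose**
>
> **Input:** Copies of $\rho$ and a cutoff $L$.
>
> **Output:** A short description of an operator $\hat R$.
>
> 1. Measure each qubit of each copy in a uniformly random Pauli basis.
> 2. Estimate $m(P)=\operatorname{tr}\rho P$ for all $P$ with $\ell(P)\le L$.
> 3. Convert these moments to cumulants, and set all other cumulants to zero.
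> 4. Flip the sign of a cumulant once for each factor $Y$ on $A$. Return the list, which defines $\hat R$ through Eq. (A1).

The eigenvalues of $R$ can be exponentially small, so an additive approximation would not suffice. We show that errors in cumulants perturb $R$ multiplicatively.

### C. Two-level estimation of the negativity

By Result 1, $\mathcal E$ is close to a sum of local functions of the moments. We first learn the moments to accuracy about $\sqrt{\epsilon/n}$ and linearize around this estimate. The remaining correction is the mean of a single random variable with variance about $n$. We estimate it from fresh copies or by quantum mean estimation.

## III. Applications

Appendix E verifies (W1) and (W2) for thermal states and gapped ground states of weakly coupled cells, followed by arbitrary single-cell noise. The noisy uncoupled cells must satisfy (W2) with some margin.

One example is a Heisenberg ladder or bilayer, with one layer held by each party. Each cell is a rung, and arbitrary weak interactions may couple neighboring rungs. An uncoupled rung, after depolarization or at finite temperature, is a Werner state with singlet weight $F$. Its partial transpose has eigenvalues $(1-2F)/2$ and $(1+2F)/6$. Our results thus apply to every fixed $F>1/2$ at sufficiently weak coupling, where $\mathcal E=n[\log 2F+O(\theta)]$. The same setting describes an array of noisy Bell pairs with unknown weak cross-talk.

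## IV. Obstruction to a local logarithm

One might hope to choose a branch of $\mathcal N$ that is itself local, as is possible for uncoupled cells. The next result excludes this, and it does not assume weak coupling.

**Result 3 (Informal version of Theorem 3).** *Cut a box of $2n$ qubits in half. For almost every nearest-neighbor Hamiltonian, every eigenstate, and every logarithm $\mathcal N=\sum_P\nu_PP$,*
$$\sum_P|\nu_P|\ge\frac\pi2(2^n-1).$$
*Moreover, for large $n$, $\mathcal N$ is a constant distance from every sum of few-body terms of polynomial total strength.*

The reason is that $R$ exchanges the Schmidt labels of the two parties. If the entanglement spectrum has no resonances, every logarithm must exchange every pair of labels with amplitude at least $\pi/2$. A Pauli string does so with average amplitude at most $2^{-n}$. Free fermions avoid this argument because their additive entanglement spectrum is highly resonant.

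Almost every weakly coupled rung-singlet bilayer satisfies both Result 1 and Result 3 in its ground state. Appendix F also gives a mixed state, with constant noise, that has no local logarithm.

## V. Outlook

For generic interacting eigenstates, an ansatz-free learner cannot rely on a sparse, bounded expansion of $\mathcal N$. At weak coupling it can learn the pair $(K,S)$ instead.

Several questions remain. We do not treat the fermionic partial transpose or the threshold $\gamma\to0$, where entanglement in a cell can vanish. We do not know whether Result 3 extends to generic mixed states. It would also be valuable to remove the exponent $a$, and to make the post-processing for $\mathcal E$ polynomial when $D\ge2$.

## Appendix A: Notations

Positive constants $C,c$ depend only on $D$, $q$ and $\gamma\le1$, and may change from line to line. We write $\|\cdot\|$ for the operator norm, $|x-y|$ for the lattice distance, and $\Lambda_r(x)$ for the cells within distance $r$ of $x$.

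For a set $I$ of cells, $\ell(I)$ is the size of the smallest connected subset of $\mathbb Z^D$ containing $I$. It is at least $|I|$ and at least $\operatorname{diam}I$, and it is subadditive on overlapping sets. At most $C^k$ sets $I\ni x$ have $\ell(I)=k$.

Cumulants are defined by $m(P)=\sum_\pi\prod_{J\in\pi}\kappa(P_J)$. Here $\pi$ runs over partitions of the cells supporting $P$, and $P_J$ is the restriction of $P$ to $J$. Put $w_x=R_x$. For $|I|\ge2$, put
$$w_I=\frac1{\dim I}\sum_{\operatorname{supp}P=I}\kappa(P)P^{T_A},$$
where $\dim I$ is the Hilbert-space dimension of $I$. Taking traces against Pauli strings shows that, for every $U\subset\Lambda$,
$$R_U:=\rho_U^{T_A}=\sum_{\pi\text{ partition of }U}\ \bigotimes_{I\in\pi}w_I. \tag{A1}$$
We define $K_U,S_U,\mathcal E_U$ from $R_U$, with $K_\emptyset=\mathcal E_\emptyset=0$.

To measure locality, let $\iota_y(O)=\max_u\|[O,u]\|$, where $u$ runs over unitaries on cell $y$. This seminorm obeys the Leibniz inequality. Hence
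$$\|O\|_{x,\mu}=\|O\|+\max_y e^{\mu|x-y|}\iota_y(O)$$
is submultiplicative and invariant under adjoints.

Let $\mathbb E_I$ be the Haar twirl on the cells in $I$. Twirling one cell at a time gives $\|O-\mathbb E_IO\|\le\sum_{y\in I}\iota_y(O)$. Taking successive differences of $\mathbb E_{\Lambda\setminus\Lambda_r(x)}O$ then gives
$$O=\sum_{r\ge0}O_r,\quad \operatorname{supp}O_r\subset\Lambda_r(x),\quad \|O_r\|\le C(1+r)^De^{-\mu r}\|O\|_{x,\mu}. \tag{A2}$$
If $W$ is supported on $I$, then $\|[W,O]\|\le2\|W\|\sum_{z\in I}\iota_z(O)$. Applying this to each term of (A2) shows, for arbitrary $W$,
$$\|[W,O]\|\le C\|W\|_{y,2}\max_z e^{-|y-z|}\iota_z(O). \tag{A3}$$

## Appendix B: Main results and proof ideas

Order the cells arbitrarily. With $U=\{y\in\Lambda_r(x):y\le x\}$, define
$$k_{x,r}=K_U-K_{U\setminus x},\qquad e_{x,r}=\mathcal E_U-\mathcal E_{U\setminus x}.$$
Both depend only on the state of $\Lambda_r(x)$, and $k_{x,r}$ is supported there. By telescoping, $K=\sum_xk_{x,\infty}$ and $\mathcal E=\sum_xe_{x,\infty}$.

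**Theorem 1 (Local polar decomposition).** *There is $\theta_0(D,q,\gamma)>0$ such that (W1) and (W2) with $\theta\le\theta_0$ imply the following.*

*(a) Every $R_U$ is invertible, and $\|k_{x,\infty}-k_{x,r}\|\le C\theta e^{-cr}$ for all $r\ge0$.*

*(b) $S=\mathcal U(\bigotimes_x\operatorname{sgn}R_x)\mathcal U^\dagger$, where $\mathcal U$ is the unit-time evolution under a Hamiltonian $-\sum_xG_x(u)$ with $\|G_x(u)\|_{x,1}\le C\theta$.*

*(c) $|e_{x,\infty}-e_{x,r}|\le C\theta e^{-cr}$ for all $r\ge0$.*

**Theorem 2 (Ansatz-free learning).** *For each $a>0$ there is $\theta_1(D,q,\gamma,a)>0$ such that the following hold under (W1) and (W2) with $\theta\le\theta_1$. Let $\eta,\epsilon,p\in(0,1)$.*

*(a) Algorithm 1 uses $O(\eta^{-2-a}\log(2n/p))$ copies and $n\,\mathrm{poly}(1/\eta)\log(2n/p)$ arithmetic operations. With probability at least $1-p$, for all $U$,*
$$\|\hat K_U-K_U\|\le\eta|U|,\qquad\|\hat S_U-S_U\|\le\eta|U|,$$
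*and the ratios of corresponding ordered eigenvalues of $\hat R_U$ and $R_U$ lie in $[e^{-\eta|U|},e^{\eta|U|}]$.*

*(b) Single-qubit measurements on $O((n/\epsilon^2)^{1+a})$ copies estimate $\mathcal E$ to error $\epsilon$ with probability at least $2/3$. So do $O((n/\epsilon)^{1+a})$ controlled uses of a circuit preparing a purification of $\rho$, and of its inverse. Post-processing takes time $\exp O(\log^D(2n/\epsilon))$.*

*(c) If $q\ge2$, $\gamma\le1/4$ and $n\ge16$, estimating $\mathcal E$ to this accuracy requires $\Omega(n/\epsilon^2)$ copies, even with collective measurements.*

**The main ideas.** Lemma 1 is an operator version of Dobrushin's induction for polymer models. Lemma 2 writes derivatives as filtered time evolutions, as in quantum belief propagation, quasi-adiabatic continuation [8], and Kuwahara's flow for entanglement Hamiltonians [5]. For an indefinite operator, the modulus and the sign must be controlled together, which is done in Lemma 3. The measurements are classical shadows [11], and the two-level estimate is the standard one-step correction from statistics.

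## Appendix C: Structure of the partial transpose

Set $C_0=12e^4/\gamma$. Call a family of Hermitian weights $(w_I)$ *admissible* if $\|w_x^{-1}\|\le2/\gamma$ and
$$\delta:=\max_x\sum_{I\ni x,\ |I|\ge2}C_0^{\ell(I)}\|w_I\|\le\delta_0,$$
where $\delta_0\le1/2$ is a sufficiently small constant. Under (W1) and (W2) with small $\theta$, the true weights are admissible and $\delta\le C\theta$.

For $s\in[0,1]^\Lambda$, multiply each $w_I$ with $|I|\ge2$ by $\prod_{x\in I}s_x$. Equation (A1) then defines $R(s)$. If $s_y=0$, then $R(s)$ is a tensor product of $w_y$ and an operator on the other cells. Write $\partial_y=\partial/\partial s_y$.

### 1. Removing one cell

**Lemma 1.** *For admissible weights, $R(s)$ is invertible, and $V_x=(\partial_xR)R^{-1}$ satisfies*
$$\|V_x\|_{x,2}\le\delta,\qquad\|\partial_yV_x\|\le\delta e^{-2|x-y|}. \tag{C1}$$
*Along any smooth path of admissible weights,*
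$$\|\dot RR^{-1}\|\le\xi:=\sum_IC_0^{|I|}\|\dot w_I\|,\qquad\|\ddot RR^{-1}\|\le\xi^2+\sum_IC_0^{|I|}\|\ddot w_I\|. \tag{C2}$$
*The same statements hold on every $U\subset\Lambda$.*

*Proof.* Let $w_{(I)}=\bigotimes_{x\in I}w_x$, and let $v_I=w_I(s)w_{(I)}^{-1}$ for $|I|\ge2$. Let $\Pi_U$ be the sum of $\prod v_I$ over all families of disjoint such subsets of $U$. Then $R=\Pi_\Lambda w_{(\Lambda)}$, and
$$\Pi_U=\Pi_{U\setminus x}+\sum_{x\in I\subset U}v_I\Pi_{U\setminus I}.$$

We prove by induction on $|U|$ that $\Pi_U$ is invertible and that $\|\Pi_{U\setminus x}\Pi_U^{-1}\|_{x,2}\le2$ for $x\in U$. The operator $\Pi_{U\setminus I}\Pi_{U\setminus x}^{-1}$ is a product of $|I|-1$ earlier ratios, each centered in $I$. By the Leibniz inequality, its $\|\cdot\|_{x,2}$ norm is at most $e^{2\ell(I)}2^{|I|}$. Also,
$$\|v_I\|_{x,2}\le3e^{2\ell(I)}(2/\gamma)^{|I|}\|w_I\|.$$
It follows that $\|\Pi_U\Pi_{U\setminus x}^{-1}-1\|_{x,2}\le\delta\le1/2$. A Neumann series completes the induction.

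The same estimates applied to
$$V_x=\sum_{I\ni x}(\partial_xv_I)\Pi_{\Lambda\setminus I}\Pi_\Lambda^{-1}$$
give the first bound in (C1). Besides the bounds on $v_I$, the argument used only the Leibniz inequality for $\iota_y$. Repeating it with $\|\partial_yO\|$ in place of $\iota_y(O)$ gives the second bound.

Finally, multilinearity of (A1) gives
$$\dot RR^{-1}=\sum_I\dot w_Iw_{(I)}^{-1}\Pi_{\Lambda\setminus I}\Pi_\Lambda^{-1},$$
with singletons included. The second derivative contains the analogous sum with $\ddot w_I$, and a sum over ordered disjoint pairs $I,I'$. Each removed cell costs a factor of at most $4/\gamma$. This proves (C2). ∎

### 2. Differentiating the modulus and the sign

For $g=(t,j)\in\mathbb R\times\mathbb Z_2$, define
$$\alpha_g(O)=S^je^{-iKt}Oe^{iKt}S^j.$$
This is a group action because $[S,K]=0$. Consider the functions
$$f_1(\omega)=\frac{\omega}{\sinh\omega},\qquad f_2(\omega)=\frac1{2\cosh^2(\omega/2)},\qquad f_3(\omega)=\frac{e^{\omega/2}-1}{\sinh\omega}.$$
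They are analytic for $|\operatorname{Im}\omega|<\pi$ and decay exponentially along horizontal lines. Shifting the Fourier contour gives $f_i(\omega)=\int\hat f_i(t)e^{i\omega t}dt$ with $|\hat f_i(t)|\le Ce^{-3|t|}$.

**Lemma 2.** *Along a smooth path of invertible Hermitian matrices, write $\dot RR^{-1}=W+iW'$ with $W,W'$ Hermitian. Then*
$$\dot K=-\int\hat f_1(t)\,\alpha_{t,1}(W)\,dt,$$
$$\dot S=i[G,S],\qquad G=\int\hat f_2(t)\,\alpha_{t,0}(W')\,dt=G^\dagger,$$
$$\big(|R|^{1/2}\big)^{\boldsymbol\cdot}=\Gamma|R|^{1/2},\qquad\Gamma=\int\hat f_3(t)\,\alpha_{t,1}(W)\,dt.$$

*Proof.* Work in an eigenbasis of $R$, with eigenvalues $z_a$ and signs $\varsigma_a$. Put $\omega=\log|z_a|-\log|z_b|$. The map $\alpha_{t,j}$ multiplies the $(a,b)$ entry by $(\varsigma_a\varsigma_b)^je^{i\omega t}$, and
$$W_{ab}=\frac{z_a+z_b}{2z_az_b}\dot R_{ab},\qquad W'_{ab}=\frac{z_a-z_b}{2iz_az_b}\dot R_{ab}.$$
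The derivative of a function of $R$ is given entrywise by its divided difference times $\dot R_{ab}$. Since $\sinh\omega=(z_a^2-z_b^2)/(2|z_az_b|)$,
$$\varsigma_a\varsigma_bf_1(\omega)W_{ab}=\frac{\omega}{z_a-z_b}\dot R_{ab}=-\dot K_{ab}.$$
The cases $z_a=\pm z_b$ follow by continuity. Multiplying by $(e^{\omega/2}-1)/\omega$ gives the formula for $\Gamma$.

If the signs agree, both $\dot S_{ab}$ and $[G,S]_{ab}$ vanish. If they differ, then $G_{ab}=-i\varsigma_b\dot R_{ab}/(|z_a|+|z_b|)$. Hence
$$i[G,S]_{ab}=\frac{2\dot R_{ab}}{|z_a|+|z_b|}=\dot S_{ab}.\qquad∎$$

A subscript $y$ on $W,W',G,\Gamma$ will refer to the derivative $\partial_y$.

### 3. A self-consistent light cone

**Lemma 3.** *For every fixed operator $O$, and all $s$, $g=(t,j)$, $x$ and $y$,*
$$\|\alpha_g(O)\|_{x,1}\le2e^{|t|}\|O\|_{x,1},\qquad\|\partial_y\alpha_g(O)\|\le C\delta e^{|t|-|x-y|}\|O\|_{x,1}.$$

*Proof.* Define
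$$M=\sup_{s,g,y}e^{|x-y|-|t|}\,\iota_y(\alpha_g(O)).$$
This is finite because $\Lambda$ is finite. For $h=(t_h,j_h)$, the group law, (A3), (C1) and the triangle inequality give
$$\|[\alpha_h(W_y),\alpha_g(O)]\|=\|[W_y,\alpha_{g-h}(O)]\|\le C\delta Me^{|t-t_h|-|x-y|}. \tag{C3}$$
The same bound holds for $W'_y$.

By Duhamel's formula and $\partial_yS=i(G_y-SG_yS)S$,
$$\partial_y\alpha_g(O)=i\Big[\,j\big(G_y-\alpha_{0,1}(G_y)\big)-\int_0^t\alpha_{u,j}(\partial_yK)\,du,\ \alpha_g(O)\Big].$$
Insert Lemma 2, with integration variable $t'$. The terms from $G_y$ have $t_h=t'$, and those from $\partial_yK$ have $t_h=u+t'$. We have $\int|\hat f_i(t')|e^{|t'|}dt'\le C$ and $|\int_0^te^{|t-u|}du|\le e^{|t|}$. Therefore (C3) yields
$$\|\partial_y\alpha_g(O)\|\le C\delta Me^{|t|-|x-y|}. \tag{C4}$$

At $s_y=0$, the map $\alpha_g$ is conjugation by a product of a unitary on $y$ and a unitary on the other cells. It therefore preserves $\iota_y$. Integrating (C4) from $s_y=0$ gives
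$$M\le\max_ye^{|x-y|}\iota_y(O)+2C\delta M.$$
Choose $\delta_0$ so that $2C\delta_0\le1/2$. Then $M\le2\max_ye^{|x-y|}\iota_y(O)$, and both claims follow. ∎

Combining the three lemmas gives
$$\|G_x\|_{x,1},\ \|\Gamma_x\|_{x,1}\le C\delta,\qquad\|\partial_y\partial_xK\|\le C\delta e^{-|x-y|}. \tag{C5}$$

*Proof of Theorem 1(a,b).* When $s$ is the indicator of $U$, we have $R(s)=R_U\otimes\bigotimes_{y\notin U}R_y$. Adding a cell $y$ to $U$ therefore changes $K_U-K_{U\setminus x}$ by an integral of $\partial_y\partial_xK$ over a unit square. Summing (C5) over $|x-y|>r$ proves (a). For (b), integrate $\dot S=i[\sum_xG_x,S]$ along $s=(u,\dots,u)$. ∎

### 4. Locality of the logarithmic negativity

We use a standard combination of gap stability [9] and exponential clustering [10].

**Fact 1.** *Let $Q_x$ be on-site projectors with one-dimensional kernels. Perturb $\sum_xQ_x$ by Hermitian terms supported on the balls $\Lambda_r(x)$, with norms at most $Je^{-r/2}$. If $J$ is below a constant independent of $\Lambda$, the ground state is unique and the gap is at least $1/2$. In that state, operators $O,O'$ supported on $I,I'$ have connected correlation at most $C|I||I'|\|O\|\|O'\|e^{-c\,\mathrm{dist}(I,I')}$.*

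Reference [9] is stated on a torus. A general $\Lambda$ is covered by padding it with uncoupled sites.

*Proof of Theorem 1(c).* Let $\sigma(O)=\operatorname{tr}(|R|O)/\operatorname{tr}|R|$. Regard $\Omega=|R|^{1/2}$ as a vector in Hilbert–Schmidt space, which is a tensor product over cells. Operators act by left multiplication, and $\Omega$ is proportional to a purification of $\sigma$.

Fix $s$. Integrating the equation for $|R|^{1/2}$ in the coordinate $s_x$ gives $\Omega=T_x\,\Omega|_{s_x=0}$, where $T_x$ is an ordered exponential of $\Gamma_x$. By (C5), $\|T_x^{-1}-1\|_{x,1}\le C\delta$.

The vector $\Omega|_{s_x=0}$ has the factor $|w_x|^{1/2}$ at $x$. Let $Q_x$ project onto the orthogonal complement of this factor. Then the positive operator
$$\sum_x(T_x^{-1})^\dagger Q_xT_x^{-1}$$
annihilates $\Omega$. By (A2), it satisfies the hypothesis of Fact 1 with $J=C\delta$. Thus $\sigma$ clusters exponentially, uniformly in $s$.

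The state $\sigma$ is invariant under $\alpha_g$, and $f_1(0)=1$. Lemma 2 therefore gives $\partial_x\mathcal E=\sigma(W_x)$ and
$$\partial_y\partial_x\mathcal E=\sigma(\partial_yW_x)+2\operatorname{Re}\big[\sigma(W_x\Gamma_y)-\sigma(W_x)\sigma(\Gamma_y)\big]. \tag{C6}$$
The first term is bounded by (C1). In the second, truncate $W_x$ and $\Gamma_y$ to radius $|x-y|/3$ using (A2), and apply clustering. This gives $|\partial_y\partial_x\mathcal E|\le C\delta e^{-c|x-y|}$. Summing over $y$ as in part (a) completes the proof. ∎

## Appendix D: Analysis of the learning protocol

### 1. From moments to weights

Let $m$ be the vector of moments with $\ell(P)\le L$. It has at most $nC^L$ entries. If the random bases match a string $P$ acting on $k$ qubits, let $o_P$ be $3^k$ times the product of the outcomes on those qubits. Otherwise, let $o_P=0$. Then $\mathbb E\,o_P=m(P)$ and $|o_P|\le3^{qL}$. By Hoeffding's inequality,
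$$O\big(C^L\zeta^{-2}\log(2n/p)\big) \tag{D1}$$
copies give $\|\hat m-m\|_\infty\le\zeta$ with probability at least $1-p$.

**Lemma 4.** *Let $m'$ be a complex vector with $\|m'-m\|_\infty\le\zeta\le4^{-L}/2$. Its cumulants satisfy $|\kappa'(P)-\kappa(P)|\le2\cdot16^L\zeta$ for $\ell(P)\le L$.*

*Proof.* Let $I$ be the support of $P$, and put $F_I(u)=\sum_{J\subset I}m(P_J)u^J$, where $u^J=\prod_{x\in J}u_x$. The cumulant $\kappa(P)$ is the coefficient of $u^I$ in $\log F_I$. We have
$$F_I=F_{I\setminus x}+\sum_{x\in J\subset I}\kappa(P_J)u^JF_{I\setminus J}.$$
On the polydisc $|u_x|\le1/4$, induction and (W1) give $|F_I/F_{I\setminus x}-1|\le1/4+C\theta\le1/2$. Hence $|F_I|\ge2^{-L}$.

Since $|F'_I-F_I|\le2^L\zeta$, it follows that $|\log(F'_I/F_I)|\le2\cdot4^L\zeta$. Cauchy's estimate contributes a further factor $4^L$. ∎

The recursion in this proof also computes each cumulant in $C^L$ operations. Let $w[m']$ be the truncated weights built from a real vector $m'$. Lemma 4 and (W1) imply
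$$\max_x\sum_{I\ni x}C_0^{\ell(I)}\|w_I[m']-w_I\|\le C^L\zeta+(C\theta_1)^L. \tag{D2}$$
When the right side is below a small constant, the whole segment from $w$ to $w[m']$ is admissible.

### 2. Learning the modulus, sign and spectrum

*Proof of Theorem 2(a).* Let $C'$ be a large constant. Choose the least $L$ with $(C\theta_1)^L\le\eta/C'$, and put $\zeta=\eta/(C'C^L)$. For small $\theta_1$, every factor of the form $C^L$ is $O(\eta^{-a})$. Equation (D1) then gives the claimed resources.

Along the segment from $w$ to $w[\hat m]$, (C2) and (D2) give $\|\dot R_UR_U^{-1}\|\le2\eta|U|/C'$. Integrating Lemma 2 proves the bounds on $K_U$ and $S_U$.

An analytic eigenvalue branch $z$, with unit eigenvector $\phi$, satisfies $\dot z/z=\langle\phi|\dot R_UR_U^{-1}|\phi\rangle$. Its sign is therefore constant, and $\log|z|$ changes by at most $\eta|U|$. Sorting the eigenvalues preserves this bound. ∎

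### 3. Estimating the logarithmic negativity

*Proof of Theorem 2(b).* Let $\Phi(m')$ be $\sum_xe_{x,r}$ evaluated on the weights $w[m']$. Along any admissible path on $U$, the calculation leading to (C6) gives
$$|\dot{\mathcal E}_U|\le\|\dot R_UR_U^{-1}\|,\qquad|\ddot{\mathcal E}_U|\le\|\ddot R_UR_U^{-1}\|+C\|\dot R_UR_U^{-1}\|^2. \tag{D3}$$
By Theorem 1(c), (C2) and (D2),
$$|\Phi(m)-\mathcal E|\le Cn\big(e^{-cr}+r^D(C\theta_1)^L\big).$$
Choose $r=\Theta(\log(2n/\epsilon))$ so that the first term is at most $\epsilon/6$. Then choose the least $L$ that does the same for the second.

Below, $\Xi$ denotes any factor bounded by $C^Lr^C$. Since
$$L\le1+\frac{C\log(2n/\epsilon)}{\log(1/(C\theta_1))},$$
each of these finitely many factors is $O((n/\epsilon)^a)$ when $\theta_1$ is small enough.

Lemma 4 and Cauchy's estimate bound the first two derivatives of each cumulant by $C^L$, in an $\ell^\infty$ ball of radius $C^{-L}$ around $m$. Each moment enters at most $C^L$ cumulants, and each cumulant enters at most $Cr^D$ terms of $\Phi$. In a ball of this form, (C2) and (D3) therefore give
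$$|\partial\Phi/\partial m'(P)|\le\Xi,\qquad|\mathrm D^2\Phi[\Delta,\Delta]|\le\Xi n\|\Delta\|_\infty^2.$$

*First level.* By (D1), $\Xi n/\epsilon$ copies give an estimate $\tilde m$ in this ball for which, with probability at least $5/6$,
$$\Big|\Phi(m)-\Phi(\tilde m)-\sum_Pg_P\big(m(P)-\tilde m(P)\big)\Big|\le\epsilon/3,\qquad g=\nabla\Phi(\tilde m).$$

*Second level.* It remains to estimate the mean of $o=\sum_Pg_Po_P$ on fresh copies. If the cell supports of $P$ and $P'$ are at distance $k\ge1$, then
$$\operatorname{Cov}(o_P,o_{P'})=m(PP')-m(P)m(P').$$
In the cumulant expansion, only partitions with a block meeting both supports remain. There are at most $4^L$ choices for this block, and its cumulant is at most $\theta^k$. The absolute sum over partitions of the other cells is at most $4^L$, because the absolute cumulants of the blocks containing any given cell sum to at most 2.

The covariance is thus at most $C^L\theta^k$ in absolute value. This bound also holds for $k=0$. Summing over pairs gives $\operatorname{Var}o\le\Xi n$.

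By Chebyshev's inequality, $\Xi n/\epsilon^2$ copies estimate the mean to error $\epsilon/3$ with probability at least $5/6$. Given controlled access to a circuit generating a random variable and to its inverse, quantum mean estimation [12] achieves the same with $O(1+\sqrt{\operatorname{Var}o}/\epsilon)$ uses. Adding the cost of the first level proves both resource bounds.

Finally, $\Phi$ and its gradient are computed by diagonalizing matrices on $O(r^D)$ qubits. This gives the stated post-processing time. ∎

*Proof of Theorem 2(c).* Take $n$ independent Werner cells with singlet weight $F\in[3/4,7/8]$. They satisfy (W1) and (W2), and $\mathcal E=n\log2F$. The values $F=3/4$ and $F=3/4+2\epsilon/n$ give negativities more than $2\epsilon$ apart. Distinguishing $N$ copies of these commuting states amounts to distinguishing two coins from $nN$ tosses. This requires $nN=\Omega(n^2/\epsilon^2)$. ∎

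## Appendix E: Weakly coupled cells

**Proposition.** *Let $H=\sum_xh_x+\sum_{\langle xy\rangle}h_{xy}$ with $\|h_{xy}\|\le\lambda$. Obtain $\rho$ by applying single-cell channels to either*

*(i) the Gibbs state at inverse temperature $\beta$, or*

*(ii) the ground state, where each $h_x$ has a unique ground state and gap at least 1.*

*Suppose that at zero coupling the resulting cells satisfy (W2) with $2\gamma$ in place of $\gamma$. For every $\theta>0$, (W1) and (W2) hold once $\beta\lambda$ in case (i), or $\lambda$ in case (ii), is below a constant independent of $n$.*

*Proof.* We first show that, before the channels, the state is proportional to
$$\sum_{\mathcal F}\ \bigotimes_{J\in\mathcal F}\tau_J\otimes\bigotimes_{x\notin\bigcup\mathcal F}\rho_x^0,\qquad\|\tau_J\|_1\le\vartheta^{\ell(J)}. \tag{E1}$$
Here $\mathcal F$ runs over families of disjoint sets, $\rho_x^0$ is the uncoupled state, and $\vartheta$ tends to zero with the coupling.

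In case (i), group the terms of the Dyson series by the set of edges they use. The result factorizes over connected components. By Hölder's inequality, a component with $k$ edges has trace norm at most $(e^{\beta\lambda}-1)^k$, after division by its uncoupled partition function. A component spanning $J$ has at least $|J|/2$ edges, and there are at most $2^{D|J|}$ such components. This gives (E1).

In case (ii), we use Yarotsky's expansion [13]. For any $\vartheta'>0$ and small enough $\lambda$, uniformly in $\Lambda$, the ground state is proportional to a sum over disjoint families of $\bigotimes_It_I$, with uncoupled ground states on the other cells. The vectors satisfy $\|t_I\|\le\vartheta'^{\ell(I)}$.

Group the sets in the ket and the bra into components connected by overlaps. A component with union $J$ has $\sum\ell(I)\ge\ell(J)$. For small $\vartheta'$ we have $\sum_{I\ni x}\vartheta'^{\ell(I)/2}\le1$. Hence $\|\tau_J\|_1\le4^{|J|}\vartheta'^{\ell(J)/2}$, which gives (E1).

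Now take single-cell observables $O_x$ of norm at most 1, for $x\in I$. For $|u_x|\le1/2$, (E1) gives
$$\Big\langle\prod_{x\in I}(1+u_xO_x)\Big\rangle\propto\mathcal Z(u)\prod_{x\in I}\big(1+u_x\langle O_x\rangle_0\big).$$
Here $\mathcal Z$ is the partition function of disjoint polymers. Their activities satisfy $|z_J|\le(3\vartheta)^{\ell(J)}$ and depend only on the $u_x$ with $x\in J$.

We apply the Kotecký–Preiss theorem [14] in the following form. Suppose $\sum_{J\ni x}|z_J|e^{|J|+b\ell(J)}\le1$ for all $x$. Then $\log\mathcal Z$ is a sum over connected clusters, and the clusters touching a given cell have total absolute weight at most 1, even after each is multiplied by $e^{b\sum\ell(J)}$.

The hypothesis holds with $e^{-b}=C\vartheta$. Only clusters covering $I$ contribute to the coefficient of $u^I$. By Cauchy's estimate, that coefficient of $\log\mathcal Z$ is at most $(2C\vartheta)^{\ell(I)}$.

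Take the $O_x$ to be the images of Pauli operators under the adjoint channels. For $|I|\ge2$, this proves (W1). For $|I|=1$, it shows that each cell changes by $O(\vartheta)$, which proves (W2). ∎

## Appendix F: Proof of the obstruction

In this appendix each party holds $n$ qubits, and $d=2^n$. We write $\|\cdot\|_F$ for the normalized Frobenius norm, which is at most the operator norm.

**Theorem 3 (No local logarithm).** *Consider a graph on $2n$ qubits containing a path through all vertices whose first $n$ vertices form $A$. Consider the space of Hamiltonians with arbitrary one-qubit terms and arbitrary two-qubit terms on the edges. Outside a proper algebraic subset of this space, every eigenstate has invertible $R$, and every $\mathcal N$ with $e^{-\mathcal N}=R$ satisfies*
$$\Big\|\mathcal N-\sum_jO_j\Big\|_F\ge\frac\pi2\Big(1-\frac1d\Big)-\frac1d\sum_j\chi_j\|O_j\| \tag{F1}$$
*for all operators $O_j$. One may take $\chi_j=1$ if $O_j$ is a multiple of a Pauli string, and $\chi_j=2^{k/2}$ if it acts on $k$ qubits.*

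A box cut in half has such a path: snake through one half from a corner on the cut, and reflect. This includes ladders and bilayers.

Substituting the Pauli expansion of $\mathcal N$ into (F1) gives the $\ell^1$ bound in Result 3. Inequality (F1) also excludes quasi-locality, meaning polynomially bounded terms with exponentially decaying tails. In fixed dimension, truncating such terms at radius $O(\log n)$ would make the left side tend to 0 and the right side tend to $\pi/2$.

### 1. Nonresonant states

Call a pure state *nonresonant* if its Schmidt probabilities $p_1,\dots,p_d$ are nonzero and the products $p_ap_b$, $a\le b$, are distinct.

**Lemma 5.** *Every nonresonant state satisfies (F1).*

*Proof.* In the Schmidt bases, conjugated on $A$, we have $R|a,b\rangle=\sqrt{p_ap_b}\,|b,a\rangle$. For $a\ne b$, the vectors $|a,b\rangle\pm|b,a\rangle$ have simple eigenvalues $\pm\sqrt{p_ap_b}$.

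Since $\mathcal N$ commutes with $R$, these vectors are also eigenvectors of $\mathcal N$. The two eigenvalues differ by an odd multiple of $i\pi$. Hence
$$|\langle b,a|\mathcal N|a,b\rangle|\ge\pi/2. \tag{F2}$$

Define the seminorm
$$\Psi(O)=d^{-2}\sum_{a,b}|\langle b,a|O|a,b\rangle|.$$
Then $\Psi(\mathcal N)\ge\frac\pi2(1-1/d)$. By Cauchy–Schwarz,
$$\Psi(O)\le\|O\|_F,\qquad\Psi(O_A\otimes O_B)\le\|O_A\|_F\|O_B\|_F/d.$$
An operator on $k$ qubits has operator Schmidt rank at most $2^k$, so it satisfies $\Psi(O)\le2^{k/2}\|O\|_F/d$. The triangle inequality for $\Psi$ now gives (F1). ∎

### 2. One nonresonant eigenstate

**Lemma 6.** *Some nearest-neighbor Hamiltonian on a chain of $2n$ qubits has a simple eigenvalue whose eigenstate is nonresonant across the middle cut.*

*Proof.* We first construct a Hamiltonian $h$ on $n$ qubits with three properties:

- Its spectrum is simple.
- Its eigenvectors $|a\rangle$, $a\in\{0,1\}^n$, are as close as desired to the computational basis.
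- The Pauli operator $Q=Y_n$ on the last qubit has $Q_{ab}\ne0$ for all $a\ne b$.

For one qubit, take $h=Z$. To append a qubit, set
$$h'=h\otimes1+\varepsilon\,[1\otimes Z+Q\otimes(X+Z)].$$
As $\varepsilon\to0$, the eigenvectors converge to $|a\rangle|\phi_{a\pm}\rangle$, where $\phi_{a\pm}$ diagonalize $Z+Q_{aa}(X+Z)$. Since $Q_{aa}$ is as small as desired, the first two properties hold for small $\varepsilon>0$.

Within one doublet, $\langle\phi_{a+}|Y|\phi_{a-}\rangle$ is nonzero. Between doublets $a\ne b$, use
$$[h',1\otimes Y]=2i\varepsilon\,[-1\otimes X+Q\otimes(Z-X)].$$
The matrix element of the bracket on the right tends to $Q_{ab}\langle\phi_{a\pm}|Z-X|\phi_{b\pm}\rangle$, with independent signs. This is nonzero because all four entries of $Z-X$ are nonzero. The corresponding matrix element of $1\otimes Y$ is therefore nonzero, which completes the induction.

Next, join $h$ to its complex-conjugate mirror image, as in the construction of rainbow eigenstates [15]:
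$$H=h\otimes1-1\otimes\bar h+\varepsilon\Big(\sum_it_iZ_i\otimes1+g\,Q\otimes\bar Q\Big).$$
At $\varepsilon=0$, the kernel is spanned by the vectors $|a\rangle|\bar a\rangle$. Up to a scalar shift, the perturbation compressed to this kernel has entries
$$u_a(t)\delta_{ab}+g|Q_{ab}|^2,\qquad u_a(t)=\sum_it_i\big(\langle a|Z_i|a\rangle-\langle0|Z_i|0\rangle\big).$$

The linear form $u_a$ is close to $-2\sum_ia_it_i$. For $a\ne0$, these forms are thus nonzero and pairwise nonproportional. Put $y_a=|Q_{a0}|^2/u_a(t)$. By unique factorization of polynomials, for generic $t$ the products $|y_ay_b|$ over unordered pairs of nonzero labels are distinct.

For small $g>0$, the compressed matrix has a simple eigenvalue whose eigenvector is $x_0=1$, $x_a=-gy_a+O(g^2)$. The products $|x_ax_b|$ have order $1$, $g$ or $g^2$, and within each order they are distinct. So $\sum_ax_a|a\rangle|\bar a\rangle$ is nonresonant.

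For small $\varepsilon>0$, $H$ has a simple eigenvalue whose eigenvector is arbitrarily close to this state. Nonresonance is an open condition, which proves the lemma. ∎

### 3. From one eigenstate to all eigenstates

*Proof of Theorem 3.* Let $v$ be the coupling constants, and let $\varphi(v,E)=\det(E-H(v))$. We claim that $\varphi$ is irreducible over $\mathbb C$.

Since $\varphi$ is monic in $E$, a nontrivial factorization would remain nontrivial after restriction to on-site fields $\mathbf b_i$. On that subspace, the roots are $\sum_i\pm\sqrt{\mathbf b_i\cdot\mathbf b_i}$. The radicands are distinct irreducible polynomials, so the Galois group changes the signs independently. It therefore acts transitively on these distinct roots, which proves the claim.

For a $d\times d$ matrix $\tau$ with eigenvalues $p_a$, define
$$\Delta(\tau)=\det\tau\,\prod(p_ap_b-p_{a'}p_{b'}),$$
where the product runs over ordered pairs of distinct multisets $\{a,b\}$ and $\{a',b'\}$. This expression is symmetric in the eigenvalues, so it is a homogeneous polynomial in the entries of $\tau$. Define
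$$\psi(v,E)=\Delta\big(\operatorname{tr}_B\operatorname{adj}(E-H(v))\big).$$
For real $v$, the adjugate vanishes at a degenerate eigenvalue. At a simple eigenvalue, it is a nonzero multiple of the eigenprojector. Thus, at an eigenvalue, $\psi\ne0$ exactly when the eigenvalue is simple and its eigenstate is nonresonant.

Place the Hamiltonian of Lemma 6 along the path. It gives a point where $\varphi=0$ and $\psi\ne0$, so $\varphi$ does not divide $\psi$. By irreducibility, their resultant in $E$ is a nonzero polynomial in $v$. Outside its zero set, every eigenstate is nonresonant, and Lemma 5 applies. ∎

### 4. A mixed-state example

On a ladder, take the state proportional to $\sum_ae^{-J\,\mathrm{dw}(a)}|a,a\rangle$, where $\mathrm{dw}(a)$ counts the domain walls of the bit string $a$. Dephase each rung so that its coherence is multiplied by a fixed $t\in(0,1)$. Then
$$R|a,b\rangle\propto t^{|a\oplus b|}e^{-J(\mathrm{dw}(a)+\mathrm{dw}(b))}|b,a\rangle.$$
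If $J/\log t$ is irrational, the two eigenvalues associated with $\{0^n,1^n\}$ are simple. Inequality (F2) then applies to a matrix element that flips all $2n$ qubits. Every logarithm is therefore at operator-norm distance at least $\pi/2$ from every sum of terms that each omit a qubit.

For small $J$, expanding the commuting bond factors gives the form (E1). This state is therefore weakly correlated, and Theorems 1 and 2 apply to it.
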